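# The Minimax Simple Regret of Parallel Causal Bandits with Joint Interventions

Claude

*Autonomous unpublished manuscript*

## Introduction

An experimenter with many possible actions and few trials needs each trial to say something about several actions. The classical multi-armed bandit offers no such sharing. A causal model can: when a variable happens to take some value, the outcome may also be evidence about the effect of forcing that value.

The simplest example is the parallel bandit, in which $N$ independent binary variables cause a reward and one of them may be set in each trial. This paper starts from the working draft [1]. Its main theorem gives simple regret

$$O\Big(\sqrt{\tfrac mh\log\tfrac{Nh}{m}}\Big)\tag{1}$$

after $h$ trials, without knowledge of the marginal probabilities. Here $m$ measures how many variables are unbalanced. Lattimore, Lattimore and Reid [2] published this bound with a lower bound of order $\sqrt{m/h}$.

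We replace (1) by the exact rate, and we remove the restrictions to binary variables and to one intervention per trial. The variables may take any finite number of values. The sets that can be controlled together may form any family closed under subsets, with sets of size at most $k$. For every such family, all marginals and every budget, we determine the minimax simple regret up to a factor depending only on $k$. One algorithm attains this rate without knowing the marginals. The factor is exponential in $k$, and we prove that this is unavoidable for any rate of the same form.

Later bounds for single interventions on other graphs [3, 4] keep a logarithmic gap. For joint interventions the closest results are the following.

- The general algorithm of [2] handles any action set, but needs the interventional distributions as input and pays a logarithm in the budget and the number of actions.
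- Xiong and Chen [5] give gap-dependent bounds for unknown distributions. They learn about an action from passive observation or by playing it. Section 1 gives an example in which partial interventions improve their worst-case bound exponentially.
- The methods of [6, 7] are aimed at graphs of small in-degree, whereas our reward has $N$ parents. The bounds of [8] concern cumulative regret in the worst case over distributions.

In the related setting of feedback graphs, covering programs appear in [9] and unknown observation probabilities in [10]. Chen, He and Zhang [11] found the exact rate for disjoint cliques. Their lower bound uses independent rewards for different arms, while here all the actions observed in a round share one reward. Techniques borrowed from elsewhere are credited where they are used.

## Problem Formulation

Let $X_1,\dots,X_N$ be independent, with $X_i$ taking values in a finite set $V_i$ of size at least two. The probabilities $q_{i,v}=P(X_i=v)$ are unknown and may be zero.

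Let $\mathcal F$ be a known family of subsets of $\{1,\dots,N\}$, closed under taking subsets, whose largest member has size $k\ge1$. For example, if controlling each variable has a price, $\mathcal F$ may consist of the sets that are affordable in one trial.

An *action* assigns values to the variables of some set in $\mathcal F$, and $\mathcal A$ is the set of all actions. We identify an action with its set of pairs $(i,v)$. Thus $b\subseteq a$ means that $b$ performs part of $a$, and the empty action only observes. For a set $c$ of pairs, write $q(c)=\prod_{(i,v)\in c}q_{i,v}$, with $q(\emptyset)=1$.

In each round $t=1,\dots,h$:

1. The learner chooses $b_t\in\mathcal A$.
2. The variables in $b_t$ take their assigned values, and the others are drawn independently from their marginals. The learner sees the resulting vector $X_t$.
3. The learner sees $Y_t\sim\mathrm{Bernoulli}(r(X_t))$, where $r$ is an arbitrary unknown function with values in $[0,1]$.

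Write $P_a$ and $E_a$ for the law and expectation of $X$ under action $a$. Let $\mu_a=E_a r(X)$ and $\mu^*=\max_a\mu_a$. After round $h$ the learner recommends an action $\hat a$, and its simple regret is

$$R_s(h)=\mathbb E[\mu^*-\mu_{\hat a}].$$

Let $R^*(h)$ be the infimum of $\sup_rR_s(h)$ over all learners, including those that know $q$.

The setting of (1) has binary variables and $\mathcal F$ equal to all sets of size at most one. Throughout, $C$ and $\kappa$ are positive absolute constants that may change between occurrences.

## Results

For weights $w\in[0,\infty)^{\mathcal A}$ define

$$\tau_a(w)=\sum_{b\subseteq a}w_b\,q(a\setminus b),\qquad
\Lambda=\min_{w\ge0}\Big\{\sum_{b\in\mathcal A}w_b+\sum_{a\in\mathcal A}e^{-\tau_a(w)}\Big\}.\tag{2}$$

Playing $b\subseteq a$ produces a sample of $a$ with probability $q(a\setminus b)$. So $\tau_a$ measures the evidence about $a$ obtained by spending effort $w_b$ on each $b$. The second sum in (2) counts the actions that may still look good by chance and must be checked directly. Note that $\Lambda\ge1$, since $w_\emptyset+e^{-w_\emptyset}\ge1$.

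**Theorem 1.** *For every $\mathcal F$, $q$ and $h\ge1$:*

*(a) Algorithm 1, which does not know $q$, satisfies for every $r$*
$$R_s(h)\le C\sqrt{2^k\Lambda/h}.$$

*(b)* $\;R^*(h)\ge\kappa\,7^{-k}\min\{1,\sqrt{\Lambda/h}\}$.

*In particular, $R^*(h)=\Theta_k(\min\{1,\sqrt{\Lambda/h}\})$.*

We first evaluate $\Lambda$ in the setting of [1], and then for all interventions of size at most $k$ (Section 1). Section 2 proves Theorem 1. Section 3 shows that a factor exponential in $k$ is necessary.

### A Single Intervention on Binary Variables

Let the variables be binary, let $N\ge2$, and order $s_i=\min_vq_{i,v}$ increasingly. Following [1], put $m=\min\{2\le i\le N:s_i\ge1/i\}$, with $m=N$ if there is no such index. Then

$$s_i\le\tfrac1{m-1}\quad(i<m),\qquad s_i\ge\tfrac1m\quad(i>m).\tag{3}$$

Define

$$\lambda=\min_{x\ge0}\Big\{x+\sum_{i=1}^Ne^{-xs_i}\Big\}.$$

Theorem 2 below, with $k=1$, shows that the minimax rate is $\min\{1,\sqrt{\lambda/h}\}$. By (3),

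$$\frac{m-1}{e}\le\lambda\le m\Big(2+\log\frac Nm\Big).\tag{4}$$

For the lower bound, either $x\ge m-1$ or each of the first $m-1$ summands is at least $1/e$. For the upper bound, take $x=m\log(N/m)$.

So the budget can always be removed from the logarithm in (1). Whether the remaining logarithm is needed depends on $q$. If every $s_i=1/m$, then $\lambda=m\log(eN/m)$. If $m-1$ variables are deterministic and the rest are balanced, then $\lambda=\Theta(m+\log N)$.

## 1 Generalizing to $k$ interventions

**Theorem 2.** *Let the variables be binary and let $\mathcal F$ consist of all sets of size at most $k\le N$. Then $\Lambda=\Theta_k(m^{k-1}\lambda)$. Hence, by Theorem 1,*
$$R^*(h)=\Theta_k\Big(\min\Big\{1,\sqrt{m^{k-1}\lambda/h}\Big\}\Big).$$

*Proof.* Let $x^*\le\lambda$ attain the minimum defining $\lambda$.

*Upper bound.* By (3),
$$\sum_{i>m}e^{-2\lambda s_i}\le e^{-\lambda/m}\sum_ie^{-x^*s_i}\le\lambda e^{-\lambda/m}\le m.$$
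Put $w_b=2k\lambda m^{k-1-|b|}$ if $|b|<k$ and $b$ sets only variables among the first $m$. Put $w_b=0$ otherwise. There are at most $(2m)^j$ such actions of size $j$, so $\sum_bw_b\le k2^{k+1}m^{k-1}\lambda$.

Suppose $a$ consists of a part $b$ on the first $m$ variables and assignments to $i_1,\dots,i_d>m$. If $d\ge1$, then (3) and $|b|+d\le k$ give
$$\tau_a(w)\ge w_b\prod_ls_{i_l}\ge2k\lambda\max_ls_{i_l}\ge2\lambda\sum_ls_{i_l}.$$
The final bound on $\tau_a(w)$ also holds for $d=0$. Therefore $\sum_ae^{-\tau_a(w)}\le\sum_{j+d\le k}(2m)^j(2m)^d$, which is $O_k(m^{k-1}\lambda)$ by (4).

*Lower bound.* Let $\psi(z)=z\log(e/z)$, with $\psi(0)=0$. This function is increasing on $[0,1]$. Put $g_i=e^{-x^*s_i}$. Optimality of $x^*$ gives $\sum_ig_is_i\le1$, with equality if $x^*>0$, so $\sum_i\psi(g_i)=\lambda$. Now raise $g_i$ to $1$ for every $i<m$. By (3), the new values satisfy $\sum_ig_is_i\le2$ and $\sum_i\psi(g_i)\ge\lambda$.

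Fix a value of probability $s_i$ for each variable. If $a$ sets the variables of $A$ to these values, let $z_a=e^{-2}\prod_{i\in A}g_i$. Let $z_a=0$ for all other actions. For every $c\in\mathcal A$,
$$\sum_{a\supseteq c}z_aq(a\setminus c)\le e^{-2}\prod_i(1+g_is_i)\le1.$$
Hence $\sum_az_a\tau_a(w)\le\sum_cw_c$ for every $w\ge0$. The tangent inequality $e^{-\tau}\ge\psi(z)-z\tau$ then gives $\Lambda\ge\sum_a\psi(z_a)$.

Consider the sets $A=B\cup\{i\}$ with $B\subseteq\{1,\dots,m-1\}\setminus\{i\}$ and $|B|<k$. Each has $\psi(z_a)\ge e^{-2}\psi(g_i)$ and arises from at most $k$ pairs $(i,B)$. Thus
$$\Lambda\ge\frac{\lambda}{e^2k}\sum_{j<k}\binom{m-2}{j}=\Omega_k(m^{k-1}\lambda).\qquad\square$$

To compare with earlier bounds, take $m-1$ deterministic variables and let the rest be balanced. Then $\Lambda=\Theta_k(m^k+m^{k-1}\log N)$.

- The variance parameter in the general bound of [2] is at least the size of any set of actions with disjoint supports. That bound therefore has $\Omega_k(m^k\log(Nh))$ in place of $\Lambda$, and it requires $q$.
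- For $m=k=2$ we have $\Lambda=\Theta(\log N)$. The threshold $\min\{\tau:|\{a:q(a)<1/\tau\}|\le\tau\}$ underlying [5] is at least $2N-1$, because that many actions never occur naturally.

## 2 Generalizing to arbitrary families

### 2.1 Bounding the Simple Regret from Above

We use the following notation.

- A round is *credited* to $a$ if the action played is a subset of $a$ and the observed vector agrees with $a$.
- $n_a$ is the number of rounds credited to $a$ so far.
- $\hat\mu_{a,n}$ is the mean of the first $n$ rewards credited to $a$.

By independence, $P_b$ conditioned on agreement with $a\supseteq b$ equals $P_a$. So, given the past and the fact that a round is credited to $a$, its reward is Bernoulli$(\mu_a)$. Extend the rewards credited to $a$ by independent draws after the algorithm stops. They then form an infinite i.i.d. Bernoulli$(\mu_a)$ sequence. The sequences of different actions may be dependent.

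> **Algorithm 1: Optimism with partial interventions**
>
> **Input:** $h\ge2^k$ and $\mathcal A$.
>
> Set $J=\lfloor h/2^k\rfloor$, $\epsilon_1=J^{-1/2}$ and $G_0=0$.
>
> **For** stages $j=1,\dots,J$:
>
> 1. Give each $a$ the index $\min\{1,\hat\mu_{a,n_a}+(\epsilon_jn_a^2)^{-1/3}\}$, or $1$ if $n_a=0$.
> 2. Let $a_j$ be an action of largest index, and let $U_j$ be that index.
> 3. Play every $b\subseteq a_j$ once and update all credits. Let $y_j$ be the reward from playing $a_j$ itself.
> 4. Set $G_j=G_{j-1}+U_j-y_j$ and $\epsilon_{j+1}=\max\{\epsilon_j,G_j/J\}$.
>
> **Return** $a_j$ for a uniformly random $j\in\{1,\dots,J\}$.

The algorithm neither estimates $q$ nor solves (2). The sum $G_j$ records how far the selected indices have exceeded the rewards, and the bonus shrinks when this sum becomes large.

Step 3 adapts the greedy covering rule of raising every variable in an unmet constraint [12]. The treatment of the optimal action follows the analysis of MOSS [13]. Counting misleading actions in expectation is the idea behind median elimination [14]. Step 4 is a form of self-confident tuning [15], and the final random choice is standard [16].

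We use two maximal forms of Hoeffding's inequality. Let $S_n$ be the centred sum of $n$ i.i.d. variables in $[0,1]$. For $x,v>0$,

$$\mathbb P\{\exists n\le n_1:S_n\ge x\}\le e^{-2x^2/n_1},\qquad
\mathbb P\{\exists n\ge n_1:S_n\ge vn\}\le e^{-2n_1v^2}.\tag{5}$$

The same bounds hold for $-S_n$. Both follow from the maximal inequality for the supermartingale $\exp(\theta S_n-\theta^2n/8)$.

Fix an optimal action $a^*$ and define
$$D(\epsilon)=\sup_{n\ge1}\big(\mu^*-\hat\mu_{a^*,n}-(\epsilon n^2)^{-1/3}\big)_+.$$
This is nondecreasing in $\epsilon$.

**Lemma 3.** *For every fixed $\epsilon>0$, $\mathbb E D(\epsilon)^4\le C\epsilon^4$.*

*Proof.* If $D(\epsilon)>v$, there are $d\ge0$ and $2^d\le n<2^{d+1}$ with
$$n(\mu^*-\hat\mu_{a^*,n})>v2^d+\epsilon^{-1/3}2^{d/3}.$$
Put $x_d=(\epsilon^22^d)^{-1/3}$. By (5), $\mathbb P\{D(\epsilon)>v\}\le\sum_d\exp(-v^22^d-x_d)$. Integrating against $4v^3\,dv$ gives
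$$\mathbb ED(\epsilon)^4\le2\sum_d4^{-d}e^{-x_d}=2\epsilon^4\sum_dx_d^6e^{-x_d}.$$
The sequence $x_d$ is geometric with ratio $2^{-1/3}$, so the last sum is bounded by an absolute constant. $\square$

**Lemma 4.** *Let $v>0$ and let $n_0\ge1/v^2$ be an integer. Call stage $j$ bad if, at its start, $a=a_j$ has $n_a<n_0$ or $\hat\mu_{a,n_a}>\mu_a+v$. The expected number of bad stages is at most $6n_0\Lambda$.*

*Proof.* Let $w$ attain (2) and write $\tau_a=\tau_a(w)$. Generate the outcomes in advance, as independent infinite i.i.d. lists, one for each action played. For the analysis only, draw independent quotas $K_b\sim\mathrm{Poisson}(4n_0w_b)$.

Call stage $j$ *early* if some $b\subseteq a_j$ has been played fewer than $K_b$ times at its start. Each early stage uses up a unit of some quota. The expected number of early stages is therefore at most $4n_0\sum_bw_b$.

For each $b\subseteq a$, count the outcomes that agree with $a$ among the first $K_b$ in the list of $b$. Let $M_a$ be the total. By thinning, $M_a\sim\mathrm{Poisson}(4n_0\tau_a)$, so
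$$\mathbb Ee^{-M_a/n_0}=\exp\big(-4n_0\tau_a(1-e^{-1/n_0})\big)\le e^{-2\tau_a}.$$

Let $\sigma_a$ be the least $n\ge n_0$ such that $\hat\mu_{a,n'}\le\mu_a+v$ for all $n'\ge n$. By (5), $\mathbb P\{\sigma_a>xn_0\}\le e^{-2\lfloor x\rfloor}\le e^{2-2x}$ for $x\ge0$. Hence $\mathbb Ee^{\sigma_a/n_0}\le1+e^2<9$.

A bad stage that selects $a$ and is not early starts with $M_a\le n_a<\sigma_a$. It also increases $n_a$, since it plays $a$. So there are at most $(\sigma_a-M_a)_+$ such stages. Using $x_+\le e^x$ and Cauchy–Schwarz,
$$\mathbb E(\sigma_a-M_a)_+\le2n_0\,\mathbb Ee^{(\sigma_a-M_a)/(2n_0)}\le2n_0\sqrt{9e^{-2\tau_a}}=6n_0e^{-\tau_a}.$$
No independence between $\sigma_a$ and $M_a$ is needed. Summing over $a$ and adding the early stages proves the lemma. $\square$

**Lemma 5.** *Let $\bar\epsilon=\epsilon_{J+1}$. For every $u\ge J^{-1/2}$,*
$$\mathbb P\{\bar\epsilon>5u\}\le\frac{64\Lambda}{Ju^2}.$$

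*Proof.* Since $\bar\epsilon\le1$, we may assume $u\le1$. Define
$$W=\sum_{j:\,\epsilon_j\ge u}(U_j-\mu_{a_j}-u)_+=\int_u^1\big|\{j:\epsilon_j\ge u,\ U_j-\mu_{a_j}>v\}\big|\,dv.$$
For $v\in[u,1]$ let $n_0=\lceil4u^{-1/2}v^{-3/2}\rceil$, so that $4/v^2\le n_0\le5u^{-1/2}v^{-3/2}$. If $\epsilon_j\ge u$ and $n_{a_j}\ge n_0$, the bonus of $a_j$ is at most $v/2$. Every stage counted in the integrand is therefore bad in the sense of Lemma 4, with parameters $v/2$ and $n_0$. This gives
$$\mathbb EW\le30\Lambda u^{-1/2}\int_u^1v^{-3/2}\,dv\le60\Lambda/u.$$

Let $\xi=\max_{j\le J}|\sum_{i\le j}(\mu_{a_i}-y_i)|$. Doob's inequality gives $\mathbb E\xi^2\le J$.

The stages with $\epsilon_j<u$ form an initial segment, possibly empty. On that segment,
$$G_j\le G_{j-1}+1\le J\epsilon_j+1\le2uJ.$$
From the end of the segment to any later stage, $G$ increases by at most $uJ+W+2\xi$. Hence $\max_jG_j\le3uJ+W+2\xi$.

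If $\bar\epsilon>5u$, then $\max_jG_j>5uJ$, so $W>uJ$ or $2\xi>uJ$. By Markov's inequality these events have total probability at most $(60\Lambda+4)/(Ju^2)$. $\square$

*Proof of Theorem 1(a).* If $h<2^k$, any recommendation satisfies the bound. Otherwise $J\ge h/2^{k+1}$, and the algorithm uses at most $h$ rounds.

At stage $j$ the index of $a^*$ is at least $\mu^*-D(\epsilon_j)$, so $U_j\ge\mu^*-D(\bar\epsilon)$. Since $\mathbb Ey_j=\mathbb E\mu_{a_j}$,
$$R_s(h)=\frac1J\,\mathbb E\sum_j(\mu^*-U_j)+\frac{\mathbb EG_J}{J}\le\mathbb ED(\bar\epsilon)+\mathbb E\bar\epsilon.$$

Put $\rho=\sqrt{\Lambda/J}\ge J^{-1/2}$. Integrating Lemma 5 over $u\ge\rho$ gives $\mathbb E\bar\epsilon\le C\rho$. By monotonicity of $D$, Hölder's inequality, and Lemmas 3 and 5,
$$\begin{aligned}
\mathbb ED(\bar\epsilon)&\le\mathbb ED(5\rho)+\sum_{d\ge0}\big(\mathbb ED(10\cdot2^d\rho)^4\big)^{1/4}\,\mathbb P\{\bar\epsilon>5\cdot2^d\rho\}^{3/4}\\
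&\le C\rho+C\rho\sum_{d\ge0}2^d\,2^{-3d/2}\le C\rho.\qquad\square
\end{aligned}$$

### 2.2 Bounding the Simple Regret from Below

We hide one good action, drawn from a prior built from the dual of (2). Call a pair $(i,v)$ *rare* if $q_{i,v}\le1/2$. Let $\mathcal A_0$ be the set of actions containing only rare pairs. Let $\Lambda_0$ be the value of (2) with $\mathcal A_0$ in place of $\mathcal A$.

**Lemma 6.** *We have $\Lambda\le2^k\Lambda_0$. Moreover, there are $z_a\in(0,1]$ for $a\in\mathcal A_0$ such that, with $\ell_a=\log(e/z_a)$,*
$$\sum_{a\in\mathcal A_0}z_a\ell_a=\Lambda_0,\qquad\sum_{a\in\mathcal A_0:\,a\supseteq c}z_aq(a\setminus c)\le1\quad\text{for all }c\in\mathcal A_0.\tag{6}$$

*Proof.* Let $w$ attain $\Lambda_0$. Each variable has at least one rare pair and at most one other pair. Let $\phi:\mathcal A\to\mathcal A_0$ replace each pair that is not rare by a fixed rare pair of the same variable.

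The fibres of $\phi$ have size at most $2^k$. Also, $\phi$ maps the subsets of $a$ bijectively to those of $\phi(a)$, and $q(a\setminus b)\ge q(\phi(a)\setminus\phi(b))$ for $b\subseteq a$. So the weights $w'_b=w_{\phi(b)}$ satisfy $\tau_a(w')\ge\tau_{\phi(a)}(w)$. This gives $\Lambda\le2^k\Lambda_0$.

Now put $z_a=e^{-\tau_a(w)}$. The optimality condition for $w_c$ is the inequality in (6), with equality when $w_c>0$. Hence $\sum_cw_c=\sum_az_a\tau_a(w)$, which gives the identity. $\square$

The rewards will be built from the usual centred products
$$f_a(x)=\prod_{(i,v)\in a}\big(\mathbb 1\{x_i=v\}-q_{i,v}\big),\qquad|f_a|\le1.$$
Centring stops the learner from finding the hidden action one variable at a time. Say that $b$ *serves* $a$ if $E_bf_a\ge2^{-k-1}$.

**Lemma 7.** *Every $b\in\mathcal A$ serves at most $2\cdot6^k$ actions. For every $a$ and all real coefficients $(\gamma_a)$,*
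$$E_bf_a^2\le q(a\setminus b),\qquad E_b\Big(\sum_a\gamma_af_a\Big)^2\le3^k\sum_a\gamma_a^2\,q(a\setminus b).\tag{7}$$

*Proof.* We have $E_bf_a=0$ unless $b$ sets every variable of $a$. Hence
$$\sum_a|E_bf_a|\le\prod_{(i,v_0)\in b}\Big(1+\sum_v|\mathbb 1\{v=v_0\}-q_{i,v}|\Big)\le3^k,$$
which proves the first claim.

Let $\Gamma_i$ be the Gram matrix under $P_b$ of the functions $1$ and $\mathbb 1\{x_i=v\}-q_{i,v}$ for $v\in V_i$. Let $\Delta_i$ be diagonal, with entry $1$ for the constant function, entry $1$ for $v$ if $(i,v)\in b$, and entry $q_{i,v}$ for every other $v$.

- If $b$ does not set $X_i$, then $\Gamma_i=1\oplus(\operatorname{diag}(q_i)-q_iq_i^\top)\preceq\Delta_i$, where $q_i=(q_{i,v})_v$.
- If $b$ sets $X_i=v_0$, then $\Gamma_i=gg^\top$, where $g$ has entries $1$, $1-q_{i,v_0}$, and $-q_{i,v}$ for $v\ne v_0$. Cauchy–Schwarz gives $\Gamma_i\preceq(2+\sum_{v\ne v_0}q_{i,v})\Delta_i\preceq3\Delta_i$.

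In both cases the diagonal of $\Gamma_i$ is at most that of $\Delta_i$. By independence, the Gram matrix of the $f_a$ is a principal submatrix of $\bigotimes_i\Gamma_i\preceq3^k\bigotimes_i\Delta_i$. The entry of $\bigotimes_i\Delta_i$ at $a$ is $q(a\setminus b)$, so (7) follows. $\square$

Fix a learner, and set
$$B=8\cdot6^{k/2},\qquad\epsilon^2=\min\Big\{1,\frac{\Lambda_0}{2^{k+4}Bh}\Big\},\qquad\pi_a=\frac{z_a\ell_a}{\Lambda_0}.$$
By (6), $\pi$ is a probability distribution on $\mathcal A_0$. Let $\mathbb P^a$ be the law of the interaction when $r=(1+\epsilon f_a)/2$, and let $\mathbb P^0$ be its law when $r\equiv1/2$.

**Lemma 8.** *If $\Lambda_0\ge64\cdot6^k$, then $\sum_{a\in\mathcal A_0}\pi_a\,\mathbb P^a\{\hat a\text{ serves }a\}\le3/4$.*

*Proof.* The constraints (6) limit the information that one round gives under the prior. We show that they continue to hold up to the factor $B$, for most hidden actions, after the weights are multiplied by likelihood ratios. Throughout, $a$ and $a'$ range over $\mathcal A_0$.

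*Stopped likelihood ratios.* Let $\mathcal H_t$ be generated by the learner's random seed and the first $t$ rounds, so that $b_{t+1}$ is $\mathcal H_t$-measurable. Define
$$d_a(t)=\epsilon^2q(a\setminus b_t),\qquad I_a(t)=\sum_{t'\le t}d_a(t'),\qquad\theta_a=\max\{0\le t\le h:I_a(t)\le\ell_a/4\}.$$
Since $I_a$ is predictable and nondecreasing, $\theta_a$ is a stopping time. The likelihood ratio of $\mathbb P^a$ to $\mathbb P^0$, stopped at $\theta_a$, is the nonnegative $\mathbb P^0$-martingale
$$Z_a(t)=\prod_{t'\le t\wedge\theta_a}\big(1+\epsilon(2Y_{t'}-1)f_a(X_{t'})\big).$$

Put $\Phi_t=Z_a(t)^2\exp(\ell_a/2-2I_a(t\wedge\theta_a))$, so that $\Phi_t\ge Z_a(t)^2$. On $\{t\le\theta_a\}$, the first bound in (7) gives $\mathbb E^0[Z_a(t)^2\mid\mathcal H_{t-1}]\le(1+d_a(t))Z_a(t-1)^2$. Since $e^{2d}\ge1+2d$, on that event
$$\mathbb E^0[\Phi_t\mid\mathcal H_{t-1}]\le\Phi_{t-1}-Z_a(t-1)^2d_a(t).$$
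Summing over $t$ gives
$$\mathbb E^0Z_a(h)^2+\mathbb E^0\sum_{t\le\theta_a}Z_a(t-1)^2d_a(t)\le\Phi_0=\sqrt{e/z_a}.\tag{8}$$

*Reweighted constraints.* For $c\subseteq a$ define
$$W_{a,c}(t)=\sum_{a'\supseteq c:\ z_{a'}\le z_a}z_{a'}\,q(a'\setminus c)\,Z_{a'}(t).$$
This is a $\mathbb P^0$-martingale, and $W_{a,c}(0)\le1$ by (6). Its increment at time $t$ is $\epsilon(2Y_t-1)\sum_{a'}\gamma_{a'}f_{a'}(X_t)$, summed over the same $a'$, with predictable coefficients
$$\gamma_{a'}=z_{a'}q(a'\setminus c)Z_{a'}(t-1)\mathbb 1\{t\le\theta_{a'}\}.$$
Applying (7), (8) and (6) in turn,
$$\operatorname{Var}^0W_{a,c}(h)\le3^k\sum_{a'\supseteq c:\ z_{a'}\le z_a}z_{a'}^2\,q(a'\setminus c)^2\sqrt{e/z_{a'}}\le3^k\sqrt{ez_a}.$$

Let $\nu_a$ be the first time that $W_{a,c}>B$ for some $c\subseteq a$, with $\nu_a=\infty$ if there is none. Kolmogorov's inequality and a union bound over $c$ give
$$\mathbb P^0\{\nu_a\le h\}\le\frac{6^k\sqrt{ez_a}}{(B-1)^2}\le\frac{\sqrt{ez_a}}{49}.\tag{9}$$

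If $\hat a$ serves $a$, one of the following three events occurs. We bound the $\pi$-average probability of each by $1/4$.

*Event 1: $\nu_a\le\theta_a$.* This event belongs to $\mathcal H_{\theta_a}$. By Cauchy–Schwarz, (8) and (9),
$$\mathbb P^a\{\nu_a\le\theta_a\}=\mathbb E^0[Z_a(h)\mathbb 1\{\nu_a\le\theta_a\}]\le\sqrt e/7<1/4.$$

*Event 2: $\theta_a<h$ and $\theta_a<\nu_a$.* Let $F_{a,t}=\{t\le\theta_a,\ t<\nu_a\}\in\mathcal H_t$. On Event 2,
$$\sum_{t=0}^{h-1}d_a(t+1)\mathbb 1_{F_{a,t}}=I_a(\theta_a+1)>\ell_a/4.$$
Markov's inequality, followed by a change of measure at each $t$, gives
$$\sum_a\pi_a\mathbb P^a\{\text{Event 2}\}\le\frac{4\epsilon^2}{\Lambda_0}\sum_{t=0}^{h-1}\mathbb E^0\sum_az_a\,q(a\setminus b_{t+1})\,Z_a(t)\mathbb 1_{F_{a,t}}.$$
Group the actions for which $F_{a,t}$ holds according to $c=a\cap b_{t+1}$. There are at most $2^k$ groups, and within a group $q(a\setminus b_{t+1})=q(a\setminus c)$. If $a$ has the largest $z_a$ in its group, the group contributes at most $W_{a,c}(t)$. This is at most $B$, because $t<\nu_a$. The right side is therefore at most $4\epsilon^2h2^kB/\Lambda_0\le1/4$.

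*Event 3: $\theta_a=h$ and $\hat a$ serves $a$.* Let $p_a=\mathbb P^0\{\hat a\text{ serves }a\}$. Lemma 7 gives $\sum_ap_a\le2\cdot6^k$. By (8) and Cauchy–Schwarz, $\mathbb P^a\{\text{Event 3}\}\le(e/z_a)^{1/4}\sqrt{p_a}$. Since $\ell_a\sqrt{ez_a}=\ell_ae^{1-\ell_a/2}\le2$,
$$\sum_a\pi_a\mathbb P^a\{\text{Event 3}\}\le\frac1{\Lambda_0}\Big(\sum_az_a\ell_a^2\sqrt{ez_a}\Big)^{1/2}\Big(\sum_ap_a\Big)^{1/2}\le\sqrt{\frac{4\cdot6^k}{\Lambda_0}}\le\frac14.\qquad\square$$

*Proof of Theorem 1(b).* Suppose first that $\Lambda_0\ge64\cdot6^k$. Every $a\in\mathcal A_0$ has $E_af_a\ge2^{-k}$. So under $\mathbb P^a$, a recommendation that does not serve $a$ loses at least $\epsilon2^{-k-2}$. By Lemmas 8 and 6, for some $a$,
$$R_s(h)\ge\epsilon2^{-k-4}\ge\kappa\,(4\cdot6^{1/4})^{-k}\min\{1,\sqrt{\Lambda/h}\}.$$
This suffices, since $4\cdot6^{1/4}<7$.

Otherwise $\Lambda<64\cdot12^k$, and it is enough to prove $R^*(h)\ge1/(16\sqrt h)$. Choose $\{i\}\in\mathcal F$ and $v\in V_i$. Put $g(x)=2\cdot\mathbb 1\{x_i=v\}-1$, $\delta=1/(4\sqrt h)$ and $r_\pm=(1\pm\delta g)/2$.

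The regrets of any action under $r_+$ and $r_-$ sum to $\delta$. The relative entropy between the two laws of the interaction is at most $3h\delta^2=3/16$. By Pinsker's inequality their total variation distance is below $1/2$. The two expected regrets thus sum to at least $\delta/2$, and one of them is at least $\delta/4$. $\square$

## 3 Bounding the Dependence on $k$

The two sides of Theorem 1 differ by a factor exponential in $k$. We have not optimized its base. However, no replacement for $\Lambda$ that is independent of the budget can make the factor subexponential.

Consider $k$ pairs of binary variables, each variable equal to $1$ with probability $1/4$. Let $\mathcal F$ consist of the sets containing at most one variable from each pair.

**Theorem 9.** *In this model, suppose that $L>0$ and $K\ge1$ satisfy*
$$K^{-1}\min\{1,\sqrt{L/h}\}\le R^*(h)\le K\min\{1,\sqrt{L/h}\}\quad\text{for all }h\ge1.$$
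*Then $K\ge\kappa e^{\kappa k}$.*

Let $h_0=\lceil2.3^k\rceil$. For a single pair, let $\eta$ give probability $1/3$ to each of the two actions setting a variable to $1$, and $1/6$ to each of the two setting a variable to $0$.

**Lemma 10.** $R^*(h_0)\le Ce^{-\kappa k}$.

*Proof.* Under $\eta$, the outcomes $(00,01,10,11)$ of a pair have law $Q=(\frac14,\frac7{24},\frac7{24},\frac16)$. The relative entropies to $Q$ of the two types of action are
$$\tfrac34\log\tfrac{18}7+\tfrac14\log\tfrac32\qquad\text{and}\qquad\tfrac34\log3+\tfrac14\log\tfrac67.$$
Both are below $\log2.25$. By convexity, so is that of the empty action.

Put $\omega_a=P_a/Q^{\otimes k}$ and $M=2.28^k$. Under $P_a$, the variable $\log\omega_a(X)$ is a sum of $k$ independent bounded terms, each with mean below $\log2.25$. Hoeffding's inequality gives $P_a\{\omega_a>M\}\le e^{-\kappa k}$.

Draw the $h_0$ actions independently from $\eta^{\otimes k}$. As in [2], estimate $\mu_a$ by the average of $Y_t\omega_a(X_t)\mathbb 1\{\omega_a(X_t)\le M\}$, and recommend an action with the largest estimate. The bias is at most $e^{-\kappa k}$. The summands lie in $[0,M]$ and have variance at most $M$. Bernstein's inequality and a union bound over the $5^k$ actions give regret at most
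$$C\big(e^{-\kappa k}+\sqrt{kM/h_0}+kM/h_0\big),$$
which is exponentially small in $k$. $\square$

**Lemma 11.** *For $h\ge4^k$, $\;R^*(h)\ge(2.3^{k/2}-3\sqrt3)/(24\sqrt h)$.*

*Proof.* Run a learner with $r\equiv1/2$. Let $Q_1$ be the average over rounds of the law of $X_t$, and let $Q_2=\mathbb E^0P_{\hat a}$. Let $\bar Q$ be the equal mixture of $Q_1$, $Q_2$ and the uniform distribution. Put $v_a=\sum_xP_a(x)^2/\bar Q(x)$. By Cauchy–Schwarz and factorization over pairs,
$$\sum_a\eta^{\otimes k}(a)v_a\ge\Big(\sum_x\sqrt{\textstyle\sum_a\eta^{\otimes k}(a)P_a(x)^2}\Big)^2=\Big(\sqrt{\tfrac3{16}}+2\sqrt{\tfrac{19}{96}}+\sqrt{\tfrac1{24}}\Big)^{2k}>2.3^k.$$

Choose $a$ with $v_a\ge2.3^k$ and let $g=P_a/(\bar Q\sqrt{v_a})$. Then $E_ag=\sqrt{v_a}$ and $\sum_x\bar Q(x)g(x)^2=1$. It follows that $0\le g\le\sqrt3\cdot2^k$, and that $g^2$ has mean at most $3$ under both $Q_1$ and $Q_2$.

Put $\delta=1/(4\sqrt h)$ and $r=(1+\delta g)/2$, noting that $\delta g\le1/2$. The relative entropy of $\mathbb P^0$ to the law of the interaction under $r$ is at most $3h\delta^2=3/16$. Their total variation distance is therefore below $1/3$.

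By Markov's inequality, $E_{\hat a}g\le3\sqrt3$ with $\mathbb P^0$-probability at least $2/3$. The same event has probability at least $1/3$ under $r$. On it, the recommendation loses at least $\delta(\sqrt{v_a}-3\sqrt3)/2$. $\square$

*Proof of Theorem 9.* We may assume that $k$ is large. Lemma 11 and the assumed upper bound give $K\sqrt L\ge\kappa\sqrt{h_0}$. The assumed lower bound then gives $R^*(h_0)\ge\kappa/K^2$. Comparing with Lemma 10 proves the claim. $\square$

## References

1. Untitled working draft on bandits with a known causal structure, Theorem 1 in Section 1.1.1.
2. F. Lattimore, T. Lattimore and M. D. Reid. Causal bandits: learning good interventions via causal inference. NeurIPS 2016. arXiv:1606.03203.
3. V. Nair, V. Patil and G. Sinha. Budgeted and non-budgeted causal bandits. arXiv:2012.07058.
4. F. Jamshidi, J. Etesami and N. Kiyavash. Confounded budgeted causal bandits. arXiv:2401.07578.
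5. N. Xiong and W. Chen. Combinatorial pure exploration of causal bandits. arXiv:2206.07883.
6. A. Yabe et al. Causal bandits with propagating inference. arXiv:1806.02252.
7. A. Sawarni, R. Madhavan, G. Sinha and S. Barman. Learning good interventions in causal graphs via covering. arXiv:2305.04638.
8. M. Shahverdikondori, J. Etesami and N. Kiyavash. Graph learning is suboptimal in causal bandits. arXiv:2510.16811.
9. S. Buccapatnam, A. Eryilmaz and N. B. Shroff. Stochastic bandits with side observations on networks. SIGMETRICS 2014.
10. E. Esposito, F. Fusco, D. van der Hoeven and N. Cesa-Bianchi. Learning on the edge: online learning with stochastic feedback graphs. arXiv:2210.04229.
11. H. Chen, Y. He and C. Zhang. On interpolating experts and multi-armed bandits. arXiv:2307.07264.
12. C. Koufogiannakis and N. E. Young. Greedy Δ-approximation algorithm for covering with arbitrary constraints and submodular cost. arXiv:0807.0644.
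13. J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT 2009.
14. E. Even-Dar, S. Mannor and Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. COLT 2002.
15. P. Auer, N. Cesa-Bianchi and C. Gentile. Adaptive and self-confident on-line learning algorithms. JCSS, 2002.
16. S. Bubeck, R. Munos and G. Stoltz. Pure exploration in multi-armed bandits problems. ALT 2009.
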